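# Sharp recovery thresholds for compressed sensing matrices built from polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $l_1$ recovery from DeVore's $0,1$-matrices and from the matrices built from homogeneous polynomials of degree $r$ in a fixed number of variables over $\mathbb F_q$. Let such a matrix have $m$ columns and rank $n$, and let $3\le r\le q^{o(1)}$. As $q\to\infty$, the property that *every* vector on a random support of size $k$ is recovered has a sharp threshold at $k=n/(2\log(m/n))$. This is the threshold of Gaussian matrices, and no randomness is required of the matrix, the signs or the magnitudes. The same holds for all unit-norm tight frames with polynomial redundancy, coherence below every power of $1/\log m$, and a fourth moment bound. For the worst support, when $2\le r<q$ and $r$ divides $q+1$, the largest recoverable sparsity is exactly $(q+1)/r-1$, whatever the decoder and the number of variables.

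## 1 Introduction

Compressed sensing seeks to reconstruct a sparse vector from a small number of linear measurements, usually by $l_1$ minimization. For an $n\times m$ Gaussian matrix with $m/n$ large, this succeeds for a typical vector up to sparsity about $n/(2\log(m/n))$ [3]. DeVore [2] gave deterministic $0,1$-matrices whose columns are the graphs of the polynomials of degree at most $r$ over $\mathbb F_q$. The paper [1] used homogeneous polynomials in several variables instead, with the aim of obtaining better recovery. Both papers argue through coherence, which guarantees sparsity only of order $q/r$.

Here we determine the recovery properties of these matrices directly. There are two results.

* **Almost all supports.** For $3\le r\le q^{o(1)}$ and a fixed number of variables, $l_1$ minimization recovers all vectors on a random support up to the Gaussian threshold, with the same leading constant, and no further. For DeVore's matrix the threshold is $q^2/(2(r-1)\log q)$. The nonzero entries may be chosen by an adversary who knows the matrix and the support. This follows from a general result on tight frames, Theorem 3.3.
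* **All supports.** If $2\le r<q$ and $r\mid q+1$, the largest recoverable sparsity is exactly $(q+1)/r-1$. Neither more variables nor a different decoder can raise it.

Logarithms are natural. The letters $c,C$ denote positive constants that do not depend on the size of the matrix.

## 2 Recovery of all vectors on a given support

Given a real matrix $\Phi$ with $m$ columns and the measurements $y=\Phi u$, one solves
$$P_1:\quad \min_v\|v\|_1\ \text{ subject to }\ \Phi v=y .$$
We say that $\Phi$ *recovers* $S\subseteq[m]$ if every $u$ supported in $S$ is the unique solution of $P_1$ for $y=\Phi u$.

Write $v_S$ for $v$ with its entries outside $S$ set to zero, and define
$$\alpha(S)=\max\{\|v_S\|_1:\ \Phi v=0,\ \|v\|_1=1\},\qquad \rho(S)=\frac{\alpha(S)}{1-\alpha(S)} .$$
Thus $\rho(S)$ is the largest ratio $\|v_S\|_1/\|v_{S^c}\|_1$ on the kernel. Both quantities increase with $S$ and depend only on $\ker\Phi$.

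The null space criterion [4, Chapter 4] says that $\Phi$ recovers $S$ if and only if $\rho(S)<1$. In that case, for every $u\in\mathbb R^m$, any solution $\hat u$ of $P_1$ satisfies
$$\|u-\hat u\|_1\le 2\,\frac{1+\rho(S)}{1-\rho(S)}\,\|u_{S^c}\|_1 .\tag{1}$$

## 3 On the sparsity up to which $P_1$ succeeds

**Definition 3.1:** A real $n\times m$ matrix $A$ with unit columns $a_1,\dots,a_m$ is a *tight frame* if $AA^T=(m/n)I$. Its *coherence* is $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$.

Donoho [5] distinguishes three guarantees: recovery of all sparse vectors (strong), of all vectors on most supports (sectional), and of most sign patterns on most supports (weak).

For the strong guarantee, coherence arguments stop at $k=O(\sqrt n)$. Special constructions pass this barrier [6, 7], but they give no information about the polynomial matrices.

For the weak guarantee, incoherent tight frames reach $k=cn/\log m$; see [8, 9, 10, 11]. These arguments use random signs and do not identify the constant. Experiments suggest that many deterministic matrices, including binary ones, have the same transition as Gaussian matrices [12, 13]. The recent preprint [14] proves the Gaussian threshold for tight frames with $m=O(n)$, under a fourth moment condition of the same form as (A3) below. The polynomial matrices lie outside that regime. When $m/n\to\infty$, the Gaussian weak threshold is asymptotic to $n/(2\log(m/n))$, by Donoho and Tanner [3].

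Our main theorem gives the sectional guarantee up to this same value.

**Definition 3.2:** A sequence of $n\times m$ tight frames with $m\to\infty$ is *admissible* if, for some constants $c,C>0$,

* (A1) $m\ge n^{1+c}$;
* (A2) $\mu\,(\log m)^{t}\to0$ for every fixed $t$;
* (A3) $\sum_{i\ne j}\langle a_i,a_j\rangle^4\le Cm/n^2$ for every $j$.

**Theorem 3.3:** *Consider an admissible sequence of tight frames. Fix $\theta>0$, suppose that $2k\log(m/n)/n\to\theta^2$, and let $S$ be a uniformly random $k$-subset of $[m]$. Then*
$$\rho(S)\to\theta\quad\text{in probability.}$$
*In particular, put $k_*=n/(2\log(m/n))$ and fix $\varepsilon>0$. The probability that $S$ is recovered tends to $1$ if $k\le(1-\varepsilon)k_*$, and tends to $0$ if $k\ge(1+\varepsilon)k_*$.*

By (1), recovery below the threshold is also stable.

For Gaussian matrices one can treat the $2^k$ sign patterns by a union bound, since each fails with probability $e^{-cn}$. Here the only randomness is in $S$, and such small probabilities are not available. We instead sample coordinates from the worst kernel vector and count the information that they reveal about $S$. A sample carries at most about $\log(m/n)$ units of information. If $\rho(S)\ge1$, it would have to carry about $n/(2k)$ units.

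The sampling is in the spirit of Maurey's empirical method [15]. Bounding the bias of an adaptive choice by mutual information, one coordinate at a time, comes from [16, 17]. We also use the classical device of mixing likelihood ratio martingales.

## 4 The threshold for incoherent tight frames

Put $L=\log(m/n)$ and $H=A^TA-I$. The matrix $H$ is symmetric with zero diagonal, and $|H_{ij}|\le\mu$. Tightness gives
$$\|H\|\le \frac mn,\qquad \sum_iH_{ij}^2=\frac mn-1,\qquad (H^2)_{jl}=\Big(\frac mn-2\Big)H_{jl}\quad(j\neq l).\tag{2}$$
For $v\in\ker A$ we have
$$Hv=-v,\qquad |v_i|\le\mu\|v\|_1 .\tag{3}$$

By (A1), $L\asymp\log m$. By (2), $1/n-1/m\le\mu^2$, so (A2) shows that $n$ and $k$ exceed every fixed power of $L$. Also $k/n\sim\theta^2/(2L)$. Constants may depend on $\theta$ and on the constants in Definition 3.2.

Until the end of the section, $S$ contains each index independently with probability $\delta=k/m$, and $k$ need not be an integer. Let $\delta_i$ be the indicator of $i\in S$. For $B\subseteq[m]$ put
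$$V(B)=\max_j\sum_{i\in B}H_{ij}^2 .$$
Let $\Gamma$ be the maximum of $y^THz$ over $y,z\in[-1,1]^m$ supported in $S$.

**Lemma 4.1:**

1. $\mathbb E\,(V(S)-k/n)_+=o(1/L)$.
2. *For $1\le s\le k$,* $\ \mathbb E\max_{B\subseteq S,\,|B|\le s}V(B)\le C\sqrt{sk}/n+\mu^2\log(2m)$.
3. $\mathbb E\,\Gamma=o(k)$.
4. $\operatorname{Var}\alpha(S)\le\mu$.

**Proof:** Suppose $0\le h_{ij}\le\mu^2$ and $\sum_ih_{ij}\le R$ for all $j$. Let $0<\eta\le1$ and $Y_j=\sum_i\delta_ih_{ij}$. By convexity and $e^\eta-1\le\eta+\eta^2$,
$$\mathbb E\,e^{\eta(Y_j-\delta R)/\mu^2}\le e^{\eta^2\delta R/\mu^2}.$$
Summing over $j$ and applying Jensen's inequality gives
$$\mathbb E\,(\max_jY_j-\delta R)_+\le\eta\,\delta R+\mu^2\log(2m)/\eta.\tag{4}$$
Part 1 is the case $h_{ij}=H_{ij}^2$, $R=m/n$, $\eta=1/L$.

For part 2, let $M=\sqrt{k/s}$. The terms with $H_{ij}^2\le M/n$ contribute at most $sM/n$ to $V(B)$. For the other terms, (A3) allows us to use (4) with $R=Cm/(nM)$ and $\eta=1$.

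Part 3 is the cut norm estimate of Rudelson and Vershynin [18]. We recall its proof. Let $\|\cdot\|_*$ be the $l_\infty\to l_1$ norm, let $D=\operatorname{diag}(\delta_i)$, and let $D'$ be an independent copy. For any matrix $M$ with columns $M_j$, symmetrization and the contraction principle [19, Chapter 11] give
$$\mathbb E\|DM\|_*\le\delta\|M\|_*+2\,\mathbb E\sum_j\Big|\sum_i\varepsilon_i\delta_iM_{ij}\Big|\le\delta\|M\|_*+2\sqrt\delta\sum_j\|M_j\|_2 ,$$
where the $\varepsilon_i$ are independent random signs. Since $H$ has zero diagonal, averaging over a random bipartition of $[m]$ gives $\mathbb E\Gamma\le4\,\mathbb E\|DHD'\|_*$. Two applications of the last display yield
$$\mathbb E\Gamma\le4\delta^2\|H\|_*+16\,\delta^{3/2}\sum_j\|H_j\|_2\le 4k^2/n+16k\sqrt{k/n}=o(k).$$

For part 4, let $v$ attain $\alpha(S)$. Then $0\le\alpha(S)-\alpha(S\setminus\{i\})\le|v_i|\le\mu$. The Efron–Stein inequality [19, Chapter 3] bounds the variance by $\mathbb E\sum_iv_i^2\le\mu$. ∎

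The next lemma is the main tool. It applies to vectors and signs that depend on $S$ in an arbitrary way.

**Lemma 4.2:** *Let $x\in\mathbb R^m$, $B\subseteq S$ and $z\in\{\pm1\}^B$ be functions of $S$. Assume $\|x\|_1\le1$, $\beta=\mathbb E\|x\|_1>0$ and $\mathbb E|B|\le s$, where $0<s\le k$. Let $T\ge1$ be an integer, let $\lambda>0$ and $\Lambda>e$, and put*
$$I_0=\beta T\Big(1+\log\Big(1+\frac{2m}{\beta T}\Big)\Big).$$
*On an extension of the probability space there are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable set $Q\subseteq[m]$ with the following properties. A bar denotes conditional expectation given $\mathcal G$.*

*(i)* $\ \mathbb E|S\cap Q|\le I_0/(\log\Lambda-1)$.

*(ii) For every $\mathcal G$-measurable vector $y$,*
$$\mathbb E\sum_{i\in S\setminus Q}|y_i|\le\min\Big\{\Lambda\delta\,\mathbb E\|y\|_1,\ \big(\Lambda\delta k\,\mathbb E\|y\|_2^2\big)^{1/2}\Big\}.$$

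*(iii)*
$$\mathbb E\sum_{i\in B\setminus Q}z_i(Hx-H\bar x)_i\le\frac{I_0+s\log(4ek/s)}{\lambda T}+\frac{\lambda e^{\lambda\mu}}2\,\mathbb E\Big[V(B)\,\overline{\|x\|_1}\Big].$$

**Proof:** Given $S$, draw $J_1,\dots,J_T$ independently. Each equals $(j,\operatorname{sign}x_j)$ with probability $|x_j|$, and a blank symbol with the remaining probability. Write $J=(J_1,\dots,J_T)$, and let $\mathbb E_t$ denote expectation given $J_1,\dots,J_t$.

*The information in the sample.* The numbers of occurrences of the $2m$ nonblank symbols are a sufficient statistic for $S$. A nonnegative integer variable with mean $y$ has entropy at most that of the geometric law with mean $y$, and hence at most $y(1+\log(1+1/y))$. This function is concave, and the $2m$ means sum to $\beta T$. So the mutual information $I(S;J)$ is at most $I_0$. As the $\delta_i$ are independent,
$$\sum_iI(\delta_i;J)\le I(S;J)\le I_0.\tag{5}$$

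*Exposed coordinates.* Put $\pi_{it}=\mathbb E_t\delta_i$ and $Q_t=\{i:\pi_{it}>\Lambda\delta\}$. The binary relative entropy $d(\pi\|\delta)$ is nonnegative and is at least $\pi\log(\pi/\delta)-\pi$. Therefore
$$I(\delta_i;J)\ge\mathbb E\,d(\pi_{it}\|\delta)\ge(\log\Lambda-1)\Pr(i\in S\cap Q_t).$$
With (5), this proves (i) for every $Q_t$.

If $y$ depends only on $J_1,\dots,J_t$, then
$$\mathbb E\sum_{i\in S\setminus Q_t}|y_i|=\mathbb E\sum_{i\notin Q_t}\pi_{it}|y_i|,\qquad \mathbb E\sum_{i\notin Q_t}\pi_{it}^2\le\Lambda\delta k .$$
This gives (ii) for every $t$, the second bound by Cauchy–Schwarz. It remains to find one $t$ for which (iii) holds.

*A likelihood ratio for each coordinate.* Define $h_i(j,\pm1)=\pm H_{ij}$, and let $h_i$ vanish at the blank symbol. Given $S$, the sample $J_{t+1}$ is independent of the earlier ones. Thus
$$\mathbb E[h_i(J_{t+1})\mid S,J_1,\dots,J_t]=(Hx)_i,$$
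$$\mathbb E_th_i(J_{t+1})=(H\,\mathbb E_tx)_i,\qquad \mathbb E_th_i(J_{t+1})^2=\sum_jH_{ij}^2\,\mathbb E_t|x_j| .$$
Put $\gamma=s/(2k)\le1/2$ and
$$M_i^{\pm}=\prod_{t=0}^{T-1}\frac{\exp\big(\pm\lambda1_{i\notin Q_t}h_i(J_{t+1})\big)}{\mathbb E_t\exp\big(\pm\lambda1_{i\notin Q_t}h_i(J_{t+1})\big)},\qquad M_i=1-\gamma+\frac\gamma2(M_i^++M_i^-).$$
Each $M_i$ is a positive function of $J$ with mean one. The variational inequality for relative entropy gives
$$\mathbb E[\delta_i\log M_i]\le\delta\,\mathrm{KL}\big(P_{J\mid\delta_i=1}\,\|\,P_J\big)\le I(\delta_i;J).$$

For $i\in B$ we have $\log M_i\ge\log(\gamma/2)+\log M_i^{z_i}$. For $i\in S\setminus B$ we have $\log M_i\ge-2\gamma$. Summing over $i$ and using (5),
$$\mathbb E\sum_{i\in B}\log M_i^{z_i}\le I_0+s\log(2/\gamma)+2\gamma k=I_0+s\log(4ek/s).\tag{6}$$

If $|U|\le\lambda\mu$, then $\log\mathbb E_te^U\le\mathbb E_tU+\frac12e^{\lambda\mu}\,\mathbb E_tU^2$. Apply this to each denominator of $M_i^\pm$. The left side of (6) is then at least
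$$\sum_{t=0}^{T-1}\bigg(\lambda\,\mathbb E\sum_{i\in B\setminus Q_t}z_i(Hx-H\,\mathbb E_tx)_i-\frac{\lambda^2e^{\lambda\mu}}2\,\mathbb E\big[V(B)\,\mathbb E_t\|x\|_1\big]\bigg).$$
Choose $t$ for which the summand is smallest. Then (iii) holds with $\mathcal G=\sigma(J_1,\dots,J_t)$ and $Q=Q_t$. ∎

**Proposition 4.3:** $\mathbb E\,\alpha(S)\le\theta/(1+\theta)+o(1)$.

**Proof:** For each $S$, choose $v\in\ker A$ with $\|v\|_1=1$ and $\|v_S\|_1=\alpha(S)$. Choose signs with $z_iv_i=-|v_i|$. Fix $K\ge2$, and put
$$F=\{i\in S:|v_i|\le K/k\}.$$

*Step 1: the large entries.* We show that, with $C$ independent of $K$,
$$\mathbb E\|v_{S\setminus F}\|_1\le C/\log K+o(1).\tag{7}$$

Order the entries of $v$ on $S$ by decreasing size. For an integer $s$ with $L^3\le s\le k$, let $B_s$ consist of those whose rank lies in $(s,2s]$. Each of them is at most $1/s$ in absolute value. Put $\ell=\log(4ek/s)$, so that $2\le\ell\le CL$.

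Apply Lemma 4.2 with
$$x=v,\qquad B=B_s,\qquad T=\lceil s/\ell^2\rceil,\qquad \lambda=L\ell^4,\qquad \Lambda=\delta^{-1/2}.$$
For large $m$ we have $T\le2s/\ell^2$, $I_0\le CTL$, $\log\Lambda\ge L/2$ and $\lambda\mu\le1$. Hence (i) gives $\mathbb E|S\cap Q|\le Cs/\ell^2$.

Both $v$ and $\bar v$ lie in the kernel. By (3), $z_i(Hv)_i=|v_i|$ and $H\bar v=-\bar v$. Now (ii), (iii) and Lemma 4.1(2) give
$$\mathbb E\|v_{B_s}\|_1\le\frac{\mathbb E|S\cap Q|}{s}+\sqrt\delta+\frac{CL+\ell^3}{L\ell^4}+CL\ell^4\Big(\frac kn\sqrt{\frac sk}+\mu^2\log(2m)\Big)\le\frac C{\ell^2}.$$
In the last step we used $\ell\le CL$, $\ Lk/n\le C$, $\ \sqrt{s/k}\le Ce^{-\ell/2}$ and (A2).

An entry of $S\setminus F$ has rank less than $k/K$. The first $s_0=\lceil L^3\rceil$ entries have total mass at most $s_0\mu=o(1)$. The others lie in the sets $B_s$ with $s=2^js_0<k/K$. The corresponding values of $\ell$ exceed $\log K$ and are spaced by $\log2$. Summing $C/\ell^2$ proves (7).

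*Step 2: the remaining entries.* Let $U=\mathbb E\|v_F\|_1$. Apply Lemma 4.2 with
$$x=v-v_F,\quad B=F,\quad s=k,\quad T=\Big\lceil\frac{k\sqrt{\log L}}{L}\Big\rceil,\quad\lambda=\frac{2L}\theta,\quad\Lambda=\sqrt L .$$
Then $\beta=1-U>0$. Since $\log(m/T)=L+O(\log L)$ and $\beta\log(1/\beta)\le1$,
$$I_0\le T\big(\beta L+O(\log L)\big).$$
So (i) gives $\mathbb E|S\cap Q|=O(k/\sqrt{\log L})=o(k)$.

We have $k/T=o(L)$. By Lemma 4.1(1), the right side of (iii) is therefore at most
$$\frac{\beta L+o(L)}{\lambda}+(1+o(1))\,\frac\lambda2\Big(\frac{\beta k}n+o(1/L)\Big)=\beta\theta+o(1).\tag{8}$$

We now estimate the left side of (iii). Since $Hx=-v-Hv_F$, Lemma 4.1(3) gives
$$\mathbb E\sum_{i\in F\setminus Q}z_i(Hx)_i\ge U-\frac Kk\,\mathbb E|S\cap Q|-\frac Kk\,\mathbb E\Gamma=U-o(1).\tag{9}$$

Also $Ax=-Av_F$, and $\|Av_F\|_2^2\le K/k+(K/k)^2\Gamma$. By Jensen's inequality, $\mathbb E\|A\bar x\|_2^2\le(K+o(1))/k$. Write $H\bar x=A^TA\bar x-\bar x$, and note that $\|A^TA\bar x\|_2^2=(m/n)\|A\bar x\|_2^2$. The two bounds in (ii) give
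$$\mathbb E\sum_{i\in S\setminus Q}|(H\bar x)_i|\le\big((K+o(1))\Lambda k/n\big)^{1/2}+\Lambda\delta=o(1).\tag{10}$$

From (8), (9) and (10) we get $U\le\theta(1-U)+o(1)$. Combine this with (7), and let first $m\to\infty$ and then $K\to\infty$. ∎

For the matching lower bound we construct a kernel vector. A random signed sum of the columns in $S$ is represented again, using the columns that correlate with it unusually well.

**Proposition 4.4:** $\mathbb E\,\alpha(S)\ge\theta/(1+\theta)-o(1)$.

**Proof:** In this proof, $O^*(\cdot)$ hides a fixed power of $L$, and $\|\cdot\|_F$ is the Frobenius norm. Let $\xi_i=\varepsilon_i\delta_i$, with independent random signs $\varepsilon_i$, and put $X_j=(H\xi)_j$. The variable $X_j$ is symmetric and independent of $\delta_j$. Its variance is
$$\sigma^2=\delta(m/n-1)\sim\theta^2/(2L).$$

*Step 1: the weight function.* Fix $0<\tau<\theta$. Put $b=\tau/\sigma^2\asymp L$ and
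$$W(y)=\Big(\frac{\sin y}y\Big)^{2\lceil L^2\rceil},\qquad\psi_+(x)=e^{bx-b^2\sigma^2/2}\,W(x-\tau),\qquad\psi(x)=\psi_+(x)-\psi_+(-x).$$
Let $G$ be a centered Gaussian variable with variance $\sigma^2$, and put $p_*=\mathbb EW(G)$. Since $W\ge1/2$ on $[-1/L,1/L]$, we have $c/\sqrt L\le p_*\le1$. Shifting the Gaussian mean and integrating by parts gives
$$\mathbb E\psi_+(G)=p_*,\qquad c_*:=\mathbb E\psi'(G)=2bp_* .$$
Thus $1\le c_*\le CL$ for large $m$. The function $R(x)=\psi(x)-c_*x$ is odd, and $\mathbb ER'(G)=0$.

The function $W$ is the characteristic function of a random variable bounded by $2\lceil L^2\rceil$. Also $x=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}e^{\zeta x}\zeta^{-2}d\zeta$. Hence each of $\psi_+$ and $R$ has a representation $\int e^{\zeta x}\,d\Theta(\zeta)$, where $\Theta$ is a complex measure satisfying
$$\operatorname{supp}\Theta\subseteq\{|\zeta|\le CL^2\},\qquad\int\big|e^{\sigma^2\zeta^2/2}\big|\,d|\Theta|\le CL.\tag{11}$$

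*Step 2: exponential moments.* On $|u|\le1$, write
$$\log(1-\delta+\delta\cosh u)=\delta u^2/2+\varphi(u).$$
The function $\varphi$ is even and analytic. It vanishes to order four at zero, and its Taylor coefficients are $O(\delta)$. For $|\zeta|\le CL^2$, independence and (2) give
$$Z_j(\zeta):=\mathbb Ee^{\zeta X_j}=e^{\sigma^2\zeta^2/2}\big(1+O^*(\mu)\big).$$
It follows from (11) that
$$\mathbb E\psi_+(X_j)=p_*+O^*(\mu),\qquad\mathbb ER'(X_j)=O^*(\mu).\tag{12}$$
By symmetry, $\mathbb ER(X_j)=0$.

For small $u,u'$ we have
$$\varphi(u+u')=\varphi(u)+\varphi(u')+u'\varphi'(u)+u\varphi'(u')+O(\delta|u|^2|u'|^2).$$
So for $j\ne l$ and $|\zeta|,|\zeta'|\le CL^2$, using (2),
$$\mathbb Ee^{\zeta X_j+\zeta'X_l}=Z_j(\zeta)Z_l(\zeta')\exp\big(\sigma_1^2\zeta\zeta'H_{jl}+E_{jl}\big),$$
where $\sigma_1^2=\delta(m/n-2)$ and
$$E_{jl}=\zeta'\sum_i\varphi'(\zeta H_{ij})H_{il}+\zeta\sum_iH_{ij}\varphi'(\zeta'H_{il})+O^*\Big(\delta\sum_iH_{ij}^2H_{il}^2\Big).$$

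Since $|\varphi'(\zeta H_{ij})|=O^*(\delta\mu^2)|H_{ij}|$, each $E_{jl}$ is $O^*(\mu^2)$. The first two sums are entries of matrix products with a factor $H$. As $\delta\|H\|\le1$, these products have Frobenius norm $O^*(\mu^2)\|H\|_F$. The third sum is an entry of the square of the matrix $(H_{ij}^2)$. That matrix has operator norm at most $m/n$ and Frobenius norm at most $\mu\|H\|_F$.

Expanding the exponential, we conclude that
$$\mathbb Ee^{\zeta X_j+\zeta'X_l}=Z_j(\zeta)Z_l(\zeta')\big(1+\sigma_1^2\zeta\zeta'H_{jl}+E'_{jl}\big),\qquad\Big(\sum_{j\ne l}|E'_{jl}|^2\Big)^{1/2}=O^*(\mu)\|H\|_F .$$
Integrate this in both variables against the measure representing $R$. The first term gives $\mathbb ER(X_j)\,\mathbb ER(X_l)=0$. The second gives $\sigma_1^2H_{jl}\,\mathbb ER'(X_j)\,\mathbb ER'(X_l)$. By (11), (12) and Minkowski's inequality,
$$\Big(\sum_{j\ne l}\big|\mathbb ER(X_j)R(X_l)\big|^2\Big)^{1/2}=O^*(\mu)\|H\|_F.\tag{13}$$

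For the diagonal terms, fix $\eta>0$ with $\tau^2+2\tau\eta<\theta^2$. If $|x-\tau|\le\eta$, then
$$\psi_+(x)\le\exp\big((\tau^2+2\tau\eta)/(2\sigma^2)\big)\le(m/n)^{1-c}.$$
Otherwise $W(x-\tau)\le e^{-cL^2}$, while $Z_j(2b)=e^{O(L)}$. Together with (12), this gives $\mathbb ER(X_j)^2\le C(m/n)^{1-c}$.

Let $y=\sum_jR(X_j)a_j$. By the diagonal bound, (13), Cauchy–Schwarz and $\|H\|_F^2\le m^2/n$,
$$\mathbb E\|y\|_2^2\le\frac{m^2}n\big(Ce^{-cL}+O^*(\mu)\big).\tag{14}$$

*Step 3: the kernel vector.* Define
$$x_j=\frac n{mc_*}\psi(X_j),\qquad x'=\frac{n^2}{m^2c_*}A^Ty,\qquad v=\Big(1-\frac nm\Big)\xi-x+x' .$$
The identities $AH=(m/n-1)A$ and $AA^T=(m/n)I$ show that $Av=0$.

By (14) and (A2),
$$\mathbb E\|x'\|_1\le\frac{n^{3/2}}{mc_*}\,\mathbb E\|y\|_2=o(k).$$
By (12),
$$\mathbb E\|x\|_1\le(1+o(1))\,\frac{2np_*}{c_*}\le(1+o(1))\,\frac k\tau .$$
As $X_j$ is independent of $\delta_j$, we also have $\mathbb E\|x_S\|_1=\delta\,\mathbb E\|x\|_1=o(k)$. Therefore
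$$\mathbb E\,\big|\,\|v_S\|_1-k\,\big|=o(k),\qquad\mathbb E\|v_{S^c}\|_1\le(1+o(1))\,k/\tau .$$

Suppose that $\mathbb E\alpha(S)\to a<1$ along a subsequence, and take $a<a'<1$. By Lemma 4.1(4), the event $\alpha(S)\le a'$ has probability tending to one. On this event, $(1-a')\|v_S\|_1\le a'\|v_{S^c}\|_1$. Taking expectations gives $1-a'\le a'/\tau$. Letting $a'\downarrow a$ and $\tau\uparrow\theta$ yields $a\ge\theta/(1+\theta)$. ∎

**Proof of Theorem 3.3:** By the two propositions and Lemma 4.1(4), $\alpha(S)\to\theta/(1+\theta)$ in probability when the indices are selected independently. Hence $\rho(S)\to\theta$ in that model.

For fixed $0<\eta<1$, a uniform $k$-subset can be coupled so that, with probability tending to one, it lies between such sets of expected sizes $(1-\eta)k$ and $(1+\eta)k$. Their ratios tend to $\theta\sqrt{1-\eta}$ and $\theta\sqrt{1+\eta}$. All the assertions now follow from the monotonicity of $\rho$. ∎

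## 5 Matrices from homogeneous polynomials in two variables

Let $P$ be a set of $w$ points, and let $\mathcal F$ be an $\mathbb F_q$-linear space of functions $P\to\mathbb F_q$. The $0,1$-matrix $\Phi(\mathcal F)$ has rows indexed by $(x,y)\in P\times\mathbb F_q$ and $m=|\mathcal F|$ columns. Column $f$ has a one in row $(x,y)$ exactly when $f(x)=y$. Let $Z(f)$ be the number of zeros of $f$, and put $Z_{\max}=\max_{f\ne0}Z(f)$.

For $r<q$ we consider two families.

* DeVore's matrix $D(q,r)$ has $P=\mathbb F_q$, and $\mathcal F$ consists of the polynomials of degree at most $r$.
* For the matrix $\Phi_\nu(q,r)$, the set $P$ contains one nonzero vector from each line through the origin of $\mathbb F_q^\nu$. Here $\mathcal F$ consists of the homogeneous polynomials of degree $r$ in $\nu$ variables, including zero.

The construction in [1] evaluates at all points of $\mathbb F_q^\nu$. This only adds repeated rows, zero rows and the all-ones row, so it does not change the kernel. Apart from this, the only difference is that we keep the zero polynomial as a column.

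**Lemma 5.1:** *Suppose that $w\ge\max(4,q/2)$, and that the evaluations at any four distinct points are linearly independent on $\mathcal F$. Then $\Phi(\mathcal F)$ has rank $n=w(q-1)+1$. It has the same kernel as an $n\times m$ tight frame that satisfies (A3) with an absolute constant and has coherence $\mu\le\max(qZ_{\max},w)/n$.*

**Proof:** Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Over $\mathbb C$, the row space is spanned by the characters $f\mapsto\chi(tf(x))$ with $t\in\mathbb F_q$ and $x\in P$. Exactly $w(q-1)+1=n$ of these are distinct. Summing over them shows that the orthogonal projection onto the row space has entries $(qZ(f-g)-w+1)/m$.

Take a real orthonormal basis of the row space, multiply it by $\sqrt{m/n}$, and use it as the rows of $A$. Then $A$ is a tight frame with the required kernel, and
$$\langle a_f,a_g\rangle=\frac{qZ(f-g)-w+1}{n}.$$
This gives the bound on $\mu$.

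For uniform $f\in\mathcal F$, the quantity $qZ(f)-w$ is a sum of $w$ centered, four-wise independent variables. Each has second moment at most $q$ and fourth moment at most $q^3$. The fourth moment of the sum is thus at most $wq^3+3w^2q^2=O(n^2)$, which proves (A3). ∎

**Theorem 5.2:** *Let $q\to\infty$ through prime powers, and let $3\le r\le q^{o(1)}$. The conclusions of Theorem 3.3 hold for $D(q,r)$ and for $\Phi_2(q,r)$, with $n$ equal to the rank. In both cases*
$$k_*\sim\frac{q^2}{2(r-1)\log q}.$$

**Proof:** Evaluations at any $r+1$ distinct points are independent, so Lemma 5.1 applies. Here $m=q^{r+1}$ and $Z_{\max}\le r$. The rank is $q^2-q+1$ for $D(q,r)$ and $q^2$ for $\Phi_2(q,r)$. Hence $m\ge n^2$, $\mu\le2r/q$ and $\log m=q^{o(1)}$, so the frames are admissible. ∎

We now turn to the worst support. Let $k_0(\Phi)$ be the largest $k$ such that $\Phi$ recovers every support of size $k$. The following lower bound is standard for binary matrices; compare [13, 20].

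**Lemma 5.3:** *$\Phi(\mathcal F)$ recovers every support of size $k<w/Z_{\max}$.*

**Proof:** The entries of a kernel vector $v$ sum to zero, so its negative entries have total mass $\|v\|_1/2$. Suppose $v_f>0$. In each of the $w$ rows where column $f$ has a one, there is negative mass at least $v_f$. Every other column meets at most $Z_{\max}$ of these rows. Hence $w|v_f|\le Z_{\max}\|v\|_1/2$. The same holds if $v_f<0$, and so $\alpha(S)<1/2$. ∎

Two disjoint nonempty sets $E,E'\subseteq\mathcal F$ of equal size will be called *indistinguishable* if, at every point, they take the same values with the same multiplicities. Their indicator vectors then have the same measurements, and no decoder can recover both.

**Theorem 5.4:** *Let $2\le r<q$, and let $\Phi$ be $D(q,r)$ or $\Phi_2(q,r)$.*

*(a) If $r\mid q+1$, there are indistinguishable sets of size $(q+1)/r$, and*
$$k_0(\Phi)=\frac{q+1}r-1 .$$

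*(b) If $2\le d\le r-2$ and $d$ divides $q-1$, $q$ or $q+1$, there are indistinguishable sets of size at most $(q+1)/d$. In particular, if $q$ is even and $r\ge4$, then*
$$q/r-1\le k_0(\Phi)<2q/(r-2).$$

*(c) In all cases $k_0(\Phi)<q$.*

**Proof:** We construct sets of forms in $X,Y$ that are indistinguishable at every point of $\mathbb F_q^2$. Multiplying by a power of $Y$ raises their degree to $r$. Setting $Y=1$ then gives the sets for $D(q,r)$.

*Case 1: $d\mid q+1$ and $d\ge2$.* Identify $\mathbb F_q^2$ with $\mathbb F_{q^2}$, and write $\bar z=z^q$. For $a\in\mathbb F_{q^2}$, put
$$f_a(z)=az^d+\bar a\bar z^d .$$
These are distinct forms of degree $d$ over $\mathbb F_q$ in the two coordinates of $z$.

Let $U$ be the group of elements of norm one, which is cyclic of order $q+1$. Let $U_0$ be its subgroup of index $d$. The map $b\mapsto\bar b/b$ is onto $U$, so we may choose $b$ with $\bar b/b\notin U_0$. The cosets $bU_0$ and $\bar bU_0$ are then disjoint.

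For $z\ne0$, the map $a\mapsto a'=\bar a(\bar z/z)^d$ is a bijection from $bU_0$ to $\bar bU_0$, and $f_{a'}(z)=f_a(z)$. At $z=0$ all the forms vanish. So the two cosets give indistinguishable sets of size $(q+1)/d$.

Take $d=r$. Since $(q+1)/r-1<q/r$, Lemma 5.3 completes the proof of (a).

*Case 2: $d\mid q-1$.* Let $U_0$ be the group of nonzero $d$-th powers, and choose $t\in\mathbb F_q^*\setminus U_0$. Put
$$f_a=XY(aX^d+ta^{-1}Y^d).$$
At a point with $xy\ne0$, the bijection $a\mapsto t(y/x)^d/a$ from $U_0$ to $tU_0$ preserves the value. At the other points all values are zero.

*Case 3: $d\mid q$.* Let $g$ be the monic polynomial whose roots form an additive subgroup of order $d$. Then $g$ is additive, and its image $U_0$ has size $q/d$. Choose $t\notin U_0$ and put
$$f_a(X)=a\,(g(X)+t-a).$$
At the point $x$, the bijection $a\mapsto g(x)+t-a$ from $U_0$ to $t+U_0$ preserves the value. Homogenize in degree $d+1$, so that all the forms vanish when $Y=0$.

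These three cases prove (b). For even $q$, take $d$ to be the largest power of two not exceeding $r-2$.

For (c), the sets $\{tY^r:t\in\mathbb F_q\}$ and $\{XY^{r-1}+tY^r:t\in\mathbb F_q\}$ are indistinguishable. ∎

Case 1 is a finite field version of the two interlaced regular polygons with equal projections that appear in discrete tomography [21]. Subfields and multiplicative subgroups are also used in [22, 23] to limit the list decoding of Reed–Solomon codes.

**Note 1:** The matrix of [1] has $q^3$ rows and slightly smaller coherence than DeVore's matrix. Its rank is only $q^2$. The two matrices have asymptotically the same threshold on random supports in the range of Theorem 5.2. They have exactly the same threshold on the worst support in the range of Theorem 5.4(a).

## 6 Circulant matrices

Following [1, 2], call a matrix *circulant* if $\phi_{i+1,\,j+l}=\phi_{ij}$ for some $l$, with indices taken cyclically.

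Let $p$ be prime and $r<p-1$. Let $\Psi(p,r)$ have rows indexed by $\mathbb F_p^*\times\mathbb F_p$. Its columns are the graphs of the polynomials of degree at most $r$ whose linear coefficient is nonzero.

**Theorem 6.1:** *In a suitable ordering, $\Psi(p,r)$ is a circulant $0,1$-matrix of size $p(p-1)\times(p-1)p^r$. Fix $\varepsilon>0$, let $p\to\infty$, and suppose $3\le r\le p^{o(1)}$. Then a uniformly random support of size*
$$k\le(1-\varepsilon)\,\frac{p^2}{2(r-1)\log p}$$
*is recovered with probability tending to one.*

**Proof:** Let $\gamma$ generate $\mathbb F_p^*$. The map $(x,y)\mapsto(\gamma x,y+1)$ permutes the rows in a single cycle. It sends the graph of $f$ to the graph of $f(X/\gamma)+1$. Comparing linear and constant coefficients shows that every column orbit has length $p(p-1)$. This gives the circulant ordering, with $l=p^{r-1}$.

Now let $\mathcal F$ consist of all polynomials of degree at most $r$, on $P=\mathbb F_p^*$. Exactly as in Theorem 5.2, the matrix $\Phi(\mathcal F)$ has threshold $k_*\sim p^2/(2(r-1)\log p)$. The matrix $\Psi(p,r)$ retains a fraction $1-1/p$ of its columns.

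With probability tending to one, a random set of $\lfloor(1-\varepsilon/2)k_*\rfloor$ columns of $\Phi(\mathcal F)$ is recovered and includes at least $k$ retained columns. Choose $k$ of these uniformly. Recovery persists when the support is made smaller and other columns are deleted. ∎

## 7 Generalization from two variables to $\nu$ variables

**Theorem 7.1:** *Fix $\nu\ge2$. Let $q\to\infty$ through prime powers, and let $3\le r\le q^{o(1)}$. Then $\Phi_\nu(q,r)$ has rank $n=q^\nu$, and the conclusions of Theorem 3.3 hold with*
$$k_*=\frac{q^\nu}{2\Big(\binom{r+\nu-1}{r}-\nu\Big)\log q}.$$

**Proof:** Given four distinct points of $P$, some product of $r$ linear forms vanishes at any chosen three of them and not at the fourth. So Lemma 5.1 applies with $w=(q^\nu-1)/(q-1)$, and $n=q^\nu$.

A nonzero form of degree $r$ has at most $r(q^{\nu-1}-1)$ nonzero roots in $\mathbb F_q^\nu$ [24, Chapter 6]. Thus
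$$Z_{\max}\le r\,\frac{q^{\nu-1}-1}{q-1},\tag{15}$$
and $\mu\le2r/q$. Finally $m=q^{\binom{r+\nu-1}{r}}\ge n^{1+1/\nu}$ and $\log m=q^{o(1)}$. The frames are therefore admissible. ∎

**Theorem 7.2:** *For $2\le r<q$, all the statements of Theorem 5.4 hold for $\Phi_\nu(q,r)$ with any $\nu\ge2$.*

**Proof:** By (15), $w/Z_{\max}>q/r$, so Lemma 5.3 gives the lower bounds. For the upper bounds, regard the forms constructed in Theorem 5.4 as forms in the first two of the $\nu$ variables. ∎

**Note 2:** For fixed $\nu$ and $r\ge3$, the additional variables are fully useful on almost all supports, where the threshold has order $q^\nu/\log q$. On the worst support the threshold stays below $q$. In particular, Theorems 5.2, 6.1 and 7.1 are not statements about the restricted isometry property.

**Note 3:** We have not determined $k_0$ for all $q$ and $r$. If none of $q-1$, $q$, $q+1$ has a divisor comparable to $r$ and at most $r$, the constructions above do not match Lemma 5.3. We do not know whether $k_0$ can then be much larger than $q/r$.
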